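# A critical overhang angle for additive manufacturing derived from layer-by-layer elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In structural optimization, overhangs are controlled either geometrically, by a prescribed angle or an anisotropic perimeter, or mechanically, by the compliance of the partly built structure under gravity. It is shown that the first approach is a thin-layer limit of the second when each layer hardens strongly before the next one is deposited. In three dimensions, the rescaled cost functional Γ-converges to an anisotropic perimeter, whose density is given by an elasticity problem on a half-strip. The model contains no angle. Nevertheless, its minimizers asymptotically satisfy an overhang angle condition, and the critical angle is identified. Ceilings flatter than this angle have finite cost, so the dripping effect persists. In two dimensions the behaviour is different: a nonconvex surface energy survives and horizontal ceilings are excluded. The required growth of the hardening contrast is optimal, and true void is allowed.

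## 1 Introduction

A structure made by additive manufacturing has to be stable at every stage of its construction. The main obstacles are overhangs, and structural optimization treats them in two ways.

The geometric approach starts from the empirical rule that a surface should not lean out by more than a critical angle, usually 45°. This rule is imposed by projections and filters in [10, 16], and penalized by anisotropic perimeters in [2, 9]. The angle and the anisotropy are input data. A known side effect is *dripping*: the boundary oscillates, so that the angle condition holds on a small scale while the ceiling stays flat on a large scale.

The mechanical approach, due to Allaire, Dapogny, Estevez, Faure and Michailidis [2, 3], penalizes the compliances of all intermediate structures under gravity. A phase field version in which only the top layer is loaded is studied in [7]. For a fixed filter and a fixed ersatz material, Haveroth et al. [13] prove convergence as the number of layers grows. Their limit is again a family of elasticity problems. The computations in [2, 13] indicate that the mechanical approach suppresses dripping. Blank and Urmann [5] introduce height-dependent elasticity tensors to model hardening. They also observe that the top-layer penalization tends to zero with the layer thickness, and they compare computed structures with the 45° rule.

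This leaves the question whether the mechanical model implies an angle condition at all. To our knowledge, neither a critical angle nor an overhang anisotropy has been derived from it. We derive both, for the model with hardening in the regime of a large contrast. For layer thickness $\delta$, the penalization then equals a multiple of the volume at order $\delta^3$. The shape enters at order $\delta^4$, and we determine this term.

- In three dimensions its Γ-limit is a convex anisotropic perimeter. The density is linear on a cone around the downward direction, a feature built in by hand in [9, Example 3.2].
- For minimizers, the area on which a layer protrudes beyond the critical angle tends to zero. This angle depends only on the Lamé parameters and on the weight of the perimeter.
- In two dimensions the density is not convexified, and dripping cannot produce a flat ceiling.

We work with sharp interfaces and one material. Moderate hardening spread over several layers, as in the experiments of [5], is not covered.

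The proofs use a contraction argument for parallel sets going back to Kneser [15], Herring's hill-and-valley construction [14], and the blow-up method of [8]. The idea of making a design printable by rods of vanishing cross section appears as a conjecture in [11]. For sets of finite perimeter we refer to [17].

Section 2 introduces the model, and Section 3 states the results. The lower bound is proved in Section 4. Recovery sequences are constructed in Section 5, which completes the three-dimensional case. Section 6 treats two dimensions. The appendix provides a Korn inequality that is uniform in the height and in the layer thickness.

## 2 The optimization problem

Let $d\in\{2,3\}$, $n=d-1$ and $x=(x',x_d)$. For an open box $\Omega_B\subset\mathbb R^n$, set $\Omega_h=\Omega_B\times(0,h)$ and $\Omega=\Omega_H$. Functions in $H^1_B(\Omega_h)$ vanish on the building plate $\Omega_B\times\{0\}$.

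We write $D(x',t)$ for an open ball in $\mathbb R^n$, $\mathrm d_A$ for the distance to $A$, and $A^{+t}=\{\mathrm d_A<t\}$. Positive and negative parts are denoted by $a^\pm\ge0$. Sets converge in the $L^1$ sense. The perimeter $\operatorname{Per}(E)$ and the reduced boundary $\partial^*E$ are taken in $\mathbb R^d_+=\{x_d>0\}$, and $\nu$ is the outer normal.

The structure consists of $M$ layers of thickness $\delta=H/M$, drawn by a nozzle or beam of radius $r$. Accordingly, $\Phi_\delta$ is the class of all sets

$$E=\bigcup_{k=1}^M A_k\times((k-1)\delta,k\delta),$$

where each $A_k\subset\Omega_B$ is an arbitrary, possibly empty, union of balls of radius $r$. No relation between different layers is assumed. We put $A_0=\mathbb R^n$.

Let $\mathcal C\mathsf e=\lambda(\operatorname{tr}\mathsf e)\mathrm{Id}+2\mu\mathsf e$ with $\lambda\ge0$ and $\mu>0$. Let $\mathcal E(u)$ be the linearized strain and $Q(u)=\mathcal C\mathcal E(u):\mathcal E(u)$. At stage $k$, the elasticity tensor and the force are

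$$(\mathcal C^c_k,f^c_k)=\begin{cases}(\mathcal C,\,-e_d)&\text{in the fresh layer }A_k\times((k-1)\delta,k\delta),\\ (K\mathcal C,\,-\theta e_d)&\text{in the hardened part }E\cap\Omega_{(k-1)\delta},\\ (\eta\mathcal C,\,0)&\text{in the void }\Omega_{k\delta}\setminus E.\end{cases}$$

For $\theta=1$ gravity acts on the whole structure, and for $\theta=0$ on the top layer only. The ersatz stiffness $\eta\ge0$ may vanish. The self-weights and their sum are

$$F^c_k(E)=\sup_{u\in H^1_B(\Omega_{k\delta})^d}\int_{\Omega_{k\delta}}2f^c_k\cdot u-\mathcal C^c_k\mathcal E(u):\mathcal E(u)\,dx,\qquad W_\delta(E)=\delta\sum_{k=1}^MF^c_k(E).$$

For $\eta>0$, this is the penalization of [5] with weight function $1$.

Let $F\ge0$ be any $L^1$-continuous functional on subsets of $\Omega$. An example is the mean compliance of the finished structure with a fixed ersatz material, see [4]. Given $\beta>0$ and $0<\mathfrak m<|\Omega|$, the problem reads

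$$\text{minimize }\ J_\delta(E)=F(E)+\delta^{-4}W_\delta(E)+\beta\operatorname{Per}(E)\quad\text{over }E\in\Phi_\delta,\ |E|=\mathfrak m.\tag{$P_\delta$}$$

Admissible sets $E_\delta$ are called *almost minimizers* if $J_\delta(E_\delta)-\inf J_\delta\to0$. The parameters $r,\eta,K$ depend on $\delta$. Throughout, we assume that as $\delta\to0$

$$r\to0,\qquad \frac r\delta\to\infty,\qquad \frac\eta\delta\to0,\qquad \frac{(\delta+\theta)^2}{K\delta^4}\to0.\tag{1}$$

With $c_0=1/(3(\lambda+2\mu))$, define

$$\mathcal F_\delta(E)=\delta^{-4}\big(W_\delta(E)-c_0\delta^3|E|\big)+\beta\operatorname{Per}(E).$$

Under the mass constraint, $J_\delta$ and $F+\mathcal F_\delta$ differ by a constant.

Violations of an angle condition are measured by

$$V_t(E)=\sum_{k=2}^M\big|\{x'\in A_k:\mathrm d_{A_{k-1}}(x')>t\delta\}\big|.$$

Thus $V_t(E)=0$ means that no overhang leans out from the building direction by more than $\arctan t$. The 45° rule is $V_1(E)=0$.

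## 3 Analytical results for thin layers

The limit is determined by a straight edge of the fresh layer which protrudes by $s\ge0$ layer thicknesses. Let $I=(0,1)$, $\Sigma=(-\infty,0)\times I$ and $c_1=\lambda/(\lambda+2\mu)$. Let $X_s$ consist of all $v\in H^1(\Sigma)^2$ that vanish on $(-\infty,-s)\times\{0\}$. We define

$$\ell_s(v)=-\int_{-s}^0v_2(\xi,0)\,d\xi+c_1\int_0^1(1-z)v_1(0,z)\,dz,\qquad g(s)=\max_{v\in X_s}\Big\{2\ell_s(v)-\int_\Sigma Q(v)\Big\}.$$

**Lemma 1.** *The function $g$ is finite, nondecreasing and continuous, and $g(s)\ge s^3/(4\mu)$. For $s\ge0$ and $\varepsilon>0$ there are $L>s$ and $C$ such that all $v\in H^1((-L,0)\times I)^2$ satisfy*

$$\ell_s(v)\le\Big((g(s)+\varepsilon)\int_{(-L,0)\times I}Q(v)\Big)^{1/2}+C\|v(\cdot,0)\|_{L^2(-L,-s)}.\tag{2}$$

*Proof.* Korn's inequality, applied on $(-s-1,0)\times I$ and on the remaining unit squares, shows that $\int_\Sigma Q$ is coercive on $X_s$. Hence the maximum exists.

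For $s<s'$ we have $X_s\subset X_{s'}$ and $\ell_s=\ell_{s'}$ on $X_s$. This gives monotonicity. Weak compactness of the maximizers gives continuity from the right. Smooth functions with bounded support that vanish near $(-\infty,-s]\times\{0\}$ are dense in $X_s$, which gives continuity from the left. The cubic bound follows by testing with multiples of $-(\xi+s)^+e_2$.

Suppose that (2) fails for $L=C=j$ and all large $j$, and normalize the counterexamples by $\ell_s(v_j)=1$. By Korn's inequality, a subsequence converges weakly in $H^1$ on bounded parts of $\Sigma$. The limit $v$ vanishes on $(-\infty,-s)\times\{0\}$ and satisfies $\ell_s(v)=1$ and $\int_\Sigma Q(v)\le(g(s)+\varepsilon)^{-1}$. Korn's inequality on the unit squares gives $v\in X_s$. This contradicts $\ell_s(v)^2\le g(s)\int_\Sigma Q(v)$. ∎

Adding the perimeter of the step, we set

$$\psi(s)=g(s)+\beta(1+s),\qquad \kappa=\min_{s>0}\frac{\psi(s)}s,\qquad a(q)=\min_{s\ge0}\big(\psi(s)-qs\big).$$

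Then $a(q)\ge0$ exactly for $q\le\kappa$. Let $0<s_*\le s^*<\infty$ be the smallest and the largest minimizer of $\psi(s)/s$.

Adding the minimality inequalities for two weights $\beta<\beta'$ gives $s^*(\beta)\le s_*(\beta')$. Hence $s_*=s^*$ for all but countably many $\beta$. The *critical angle* is $\arctan s^*$.

The limit densities in three and two dimensions differ only in the range of $q$:

$$\gamma_3(\nu)=\beta\nu_3^++\max_{0\le q\le\kappa}\big(a(q)|\nu'|+q\nu_3^-\big),\qquad \gamma_2(\nu)=\beta\nu_2^++\sup_{q\ge0}\big(a(q)|\nu_1|+q\nu_2^-\big).$$

Let $\mathcal P_d(E)=\int_{\partial^*E}\gamma_d(\nu)\,d\mathcal H^n$ if $E$ has finite perimeter, and $\mathcal P_d(E)=\infty$ otherwise.

**Theorem 2 (Γ-limit).** *Let $d=3$.*

1. *Every sequence $E_\delta\in\Phi_\delta$ with bounded $\mathcal F_\delta(E_\delta)$ has a convergent subsequence.*
2. *If $E_\delta\in\Phi_\delta$ and $E_\delta\to E$, then $\liminf\mathcal F_\delta(E_\delta)\ge\mathcal P_3(E)$.*
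3. *For every $E\subset\Omega$ with $|E|=\mathfrak m$ there are $E_\delta\in\Phi_\delta$ with $|E_\delta|=\mathfrak m$, $E_\delta\to E$ and $\mathcal F_\delta(E_\delta)\to\mathcal P_3(E)$.*

**Theorem 3 (Overhang angle condition).** *Let $d=3$, and let $E_\delta$ be almost minimizers of $(P_\delta)$.*

1. *A subsequence converges, and every accumulation point minimizes $F+\mathcal P_3$ among sets of volume $\mathfrak m$. Moreover, $\inf J_\delta=c_0\mathfrak m/\delta+\min(F+\mathcal P_3)+o(1)$.*
2. *For every $t>s^*$ it holds $V_t(E_\delta)\to0$.*
3. *For every $0<t<s_*$ there is a choice of $F$ for which all almost minimizers satisfy $\liminf V_t(E_\delta)>0$.*

For the planar result we need one more notion. Let $P\subset\Omega_B\times[0,H]$ be a finite union of compact convex polytopes of dimension $d$, with slices $P_h=\{x':(x',h)\in P\}$. We call $P$ *self-supporting* if there are $S\ge1$ and $\tau\in(0,1]$ such that for each $x\in P$ some $S$-Lipschitz path $p:[0,x_d]\to\mathbb R^n$ satisfies

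$$p(x_d)=x',\qquad D\big(p(h),\tau(x_d-h)\big)\subset P_h\quad\text{for }0\le h<x_d.\tag{3}$$

Since $S$ is arbitrary, this prescribes no angle.

**Theorem 4 (Two dimensions).** *Let $d=2$. If $E_\delta\in\Phi_\delta$ and $E_\delta\to E$, then $\liminf\mathcal F_\delta(E_\delta)\ge\mathcal P_2(E)$. If $E$ is a self-supporting polygon, then $\mathcal F_\delta(E_\delta)\to\mathcal P_2(E)$ for some such sequence.*

**Remark 1 (Dripping).** From $a(q)\le(\kappa-q)s_*$ and $a(\kappa)=0$ we get $\gamma_3(\nu)=\kappa\nu_3^-$ on the cone $\nu_3^-\ge s_*|\nu'|$. So in three dimensions a horizontal ceiling costs $\kappa$ per unit area. In Section 5 it is approximated by small drips resting on thin columns.

In contrast, $\gamma_2(-e_2)=\infty$, while $\gamma_2$ is finite in all other directions. Hence $\gamma_2$ is not convex, and planar limits of bounded cost have no horizontal ceiling of positive length. For planar sets that need additional supports, we prove only the lower bound.

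## 4 The lower bound

### 4.1 Rescaling and localization

Fix a stage $k$. We measure lengths in units of $\delta$ and displacements in units of $\delta^2$. Put

$$A=A_k/\delta,\qquad B=A_{k-1}/\delta,\qquad R=r/\delta,\qquad N_t=\{x\in A:\mathrm d_B(x)>t\}.$$

The vertical variable $z$ is shifted so that the fresh layer is $A\times I$.

Let $u^0=-(\lambda+2\mu)^{-1}(z-z^2/2)e_d$ for $z\in I$, and $u^0=0$ for $z\le0$. This is the displacement of a fully supported infinite layer. Define

$$\Lambda_k(v)=\int f^c_k\cdot v-\mathcal C^c_k\mathcal E(u^0):\mathcal E(v),\qquad \mathcal Q_k(v)=\int\mathcal C^c_k\mathcal E(v):\mathcal E(v),$$

and $G_k=\sup_v(2\Lambda_k(v)-\mathcal Q_k(v))\ge0$. Substituting $u=u^0+v$ in $F^c_k$ and summing over $k$ gives

$$\mathcal F_\delta(E)=\delta^n\sum_kG_k+\beta\operatorname{Per}(E)-c_0\frac\eta\delta|\Omega\setminus E|.\tag{4}$$

The last term tends to zero by (1). In the fresh layer, $\mathcal C\mathcal E(u^0)=-(1-z)\operatorname{diag}(c_1,\dots,c_1,1)$. Integrating by parts, the contribution of this layer to $\Lambda_k(v)$ is

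$$-\int_Av_d(\cdot,0)+c_1\int_{\partial^*A\times I}(1-z)\,v'\cdot\nu_A.\tag{5}$$

Let $G_k<\infty$. By the Riesz theorem there is a symmetric matrix field $\mathsf e$ with $\Lambda_k(v)=\int\mathcal C^c_k\mathsf e:\mathcal E(v)$ and $G_k=\int\mathcal C^c_k\mathsf e:\mathsf e$. The density $\mathfrak e_k=\int\mathcal C^c_k\mathsf e:\mathsf e\,dz$ on $\mathbb R^n$ then satisfies

$$\int_U\mathfrak e_k\ge2\Lambda_k(v)-\mathcal Q_k(v)\quad\text{whenever }v=0\text{ outside }U\times\mathbb R.\tag{6}$$

To treat Theorems 2 and 3 together, fix $t>0$ and $|\alpha|\le\beta/2$. Define

$$\psi_\alpha(s)=\psi(s)+\alpha(s-t)^+,\qquad m_k=\big(\mathfrak e_k+\beta\chi_{A\setminus B}+\alpha\chi_{N_t}\big)dx'+\beta|D\chi_A|.$$

Since $N_t\subset A\setminus B$, we have $m_k\ge\mathfrak e_k\,dx'$. Let $m^\delta$ be the sum over $k$ of the images of $\delta^nm_k$ under $x'\mapsto\delta(x',k)$. It contains all of the perimeter except the upward horizontal faces. Therefore

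$$\mathcal F_\delta(E)+\alpha V_t(E)=m^\delta(\mathbb R^d_+)+\beta(D_d\chi_E)^-(\mathbb R^d_+)+o(1).\tag{7}$$

We also need an elementary property of unions of balls. Write $A=Z^{+R}$ with $Z$ compact, and let $c(x)$ be a point of $Z$ nearest to $x$. Nearest points satisfy $(c(x)-c(\tilde x))\cdot(x-\tilde x)\ge0$. Hence, for $\sigma>0$,

$$T_\sigma(x)=\frac{Rx+\sigma c(x)}{R+\sigma}\quad\text{satisfies}\quad|x-\tilde x|\le\Big(1+\frac\sigma R\Big)|T_\sigma(x)-T_\sigma(\tilde x)|.\tag{8}$$

The map $T_\sigma$ sends $A^{+\sigma}$ into $A$ and moves these points by less than $\sigma$. It sends each point of $\{\mathrm d_A=\sigma\}$ to a nearest point of $\bar A$. In particular,

$$|A^{+\sigma}|\le(1+\sigma/R)^n|A|,\qquad|\{\mathrm d_A<\sigma<\mathrm d_B-S\}|\le(1+\sigma/R)^n|N_S|.\tag{9}$$

### 4.2 Long and short overhangs

**Lemma 5.** *Let $1\le S\le R$ and $\eta\le S^{-2}$. Then, with $C=C(\lambda,\mu)$, every Borel set $U$ satisfies*

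$$|N_S\cap U|\le CS^{-2}\int_{U^{+S}}\mathfrak e_k.$$

*Proof.* For $x\in N_S$ there is a ball $D(p,S/2)\subset A\cap D(x,S)$, and this ball misses $B$. The function

$$v(y,z)=-(1-2|y-p|/S)^+\min\{1,(1+z)^+\}\,e_d$$

vanishes on the hardened part. It satisfies $\Lambda_k(v)=cS^n$ and $\mathcal Q_k(v)\le C(S^{n-2}+\eta S^n)$. Applying (6) to multiples of $v$ gives $\int_{D(x,S)}\mathfrak e_k\ge cS^{n+2}$. Now integrate over $x\in N_S\cap U$ and use Fubini's theorem. ∎

The set $A$ may have arbitrarily narrow gaps, so $\partial A$ need not be flat on the scale of a layer. We therefore use only boundary points that are nearest to some distant exterior point.

**Lemma 6.** *Let $S\ge1$ and $\varepsilon>0$. There are $L,\rho_0,\eta_0>0$ such that the following holds for $\rho_0\le\rho\le R$ and $\eta\le\eta_0$. Let $\rho/2<\mathrm d_A(x)<2\rho$, and let $y\in\bar A$ be nearest to $x$. Let $U_x\subset\mathbb R^n$ be the open cube with centre $y$, side $2L$ and one axis along $x-y$. Then*

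$$m_k(U_x)\ge(1-\varepsilon)(2L)^{n-1}\psi_\alpha(s)\quad\text{for }0\le s\le\min\{S,(\mathrm d_B(x)-\mathrm d_A(x))^+\}.$$

*Proof.* Since $\psi_\alpha\ge\beta$, it suffices to prove the estimate up to an arbitrarily small multiple of $(2L)^{n-1}$.

Use coordinates $\xi$ centred at $y$, with $\xi_1$ pointing to $x$. The ball $D(-Re_1,R)$ lies in $A$, and $D(x,\mathrm d_A(x))$ misses $A$. If $s>0$, then $D(x,\mathrm d_A(x)+s)$ misses $B$. Put $\omega=2L^2/\rho$. For large $\rho$ we obtain, within $U_x$,

$$\{\xi_1<-\omega\}\subset A\subset\{\xi_1\le\omega\},\qquad B\subset\{\xi_1\le-s+\omega\}\ \text{ if }s>0.\tag{10}$$

Slicing along $\xi_1$ gives $|D\chi_A|(U_x)\ge(2L)^{n-1}$.

*The elastic term.* Choose a fine partition $0=s_0<s_1<\dots$ of $[0,S]$. For each $i$ choose $v^i\in C_c^\infty(\mathbb R\times(-1,1])^2$ which is nearly optimal for $g(s_i)$ and vanishes on $\{\xi_1\le-s_i,\ z\le0\}$. We can take $v^0=0$ for all $z\le0$. These functions are fixed before $L$.

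Let $i$ be the largest index with $s_i\le s-\omega$, or $i=0$ if there is none. For $d=2$ take $v=v^i$. For $d=3$ regard $v^i$ as a displacement in the $(\xi_1,z)$-plane, and multiply it by $\min\{1,(L-|\xi_2|)^+\}$. By (10), $v$ vanishes on the hardened part.

Replacing $A$ by $\{\xi_1<0\}$ and $\eta$ by $0$ changes the volume integrals $\Lambda_k(v)$ and $\mathcal Q_k(v)$ by at most $CL^{n-1}(\omega+\eta)$. So (5) and (6) yield

$$(2L)^{1-n}\int_{U_x}\mathfrak e_k\ge2\ell_{s_i}(v^i)-\int_\Sigma Q(v^i)-C(L^{-1}+\omega+\eta),$$

where $C$ depends only on the $v^i$ and on $\mathcal C$. By uniform continuity of $g$, the right-hand side is as close to $g(s)$ as we wish. For this we choose first the partition and the $v^i$, then $L\ge2S+1$, and then $\rho_0$ and $\eta_0$.

*The overhang terms.* On a line parallel to the $\xi_1$-axis, let $J$ be the largest subinterval of $(-L,-\omega)$ that ends at $-\omega$ and misses $B$. Then $J\subset A\setminus B$ and $|J|\ge s-2\omega$. We claim that

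$$\beta|J|+\alpha|J\cap N_t|\ge\beta s+\alpha(s-t)^+-3\beta\omega.$$

- If $\alpha\ge0$, only $s>t$ needs an argument. Then $\mathrm d_B>t$ on $D(x,\mathrm d_A(x)+s-t)$, so $|J\cap N_t|\ge s-t-2\omega$.
- If $\alpha<0$ and $J$ does not reach $-L$, its left end lies in $\bar B$. Hence $|J\cap N_t|\le(|J|-t)^+$, and we use that $\sigma\mapsto\beta\sigma+\alpha(\sigma-t)^+$ is increasing.
- If $\alpha<0$ and $J$ reaches $-L$, the left-hand side is at least $\frac\beta2(L-\omega)\ge\beta S$.

Integrating over the lines and adding the perimeter and elastic terms proves the lemma. ∎

### 4.3 Passage to the limit

**Proposition 7.** *Let $d\in\{2,3\}$ and $E_\delta\to E$, with $\mathcal F_\delta(E_\delta)+\alpha V_t(E_\delta)$ bounded and $m^\delta\overset*\rightharpoonup m$. Call $(a,q)$ admissible if $a,q\ge0$ and $a+qs\le\psi_\alpha(s)$ for all $s\ge0$. Then every admissible pair satisfies*

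$$m\ge\big(a|\nu'|+q\nu_d^-\big)\,\mathcal H^n|_{\partial^*E}.\tag{11}$$

*Consequently,*

$$\liminf\big(\mathcal F_\delta+\alpha V_t\big)(E_\delta)\ge\int_{\partial^*E}\beta\nu_d^++\sup_{(a,q)\text{ admissible}}\big(a|\nu'|+q\nu_d^-\big)\,d\mathcal H^n.\tag{12}$$

*Proof.* The perimeters are bounded, by (4) and $V_t\le\operatorname{Per}$. Fix $S\ge2$ and $\varepsilon\in(0,1)$. Take $L$ from Lemma 6 and a large $\rho\ge\max\{\rho_0,2S\}$. The limit $\delta\to0$ is taken with these numbers fixed. Set

$$w_A=\min\{1,(2-\mathrm d_A/\rho)^+\},\qquad s(x)=(\mathrm d_B(x)-\mathrm d_A(x))^+,$$

$$X=\{\rho-S<\mathrm d_A<2\rho,\ s\le S\},\qquad Y=\{\mathrm d_A<2\rho,\ s>S\}.$$

Outside $X\cup Y$, either $w_A=0$ or $w_A=w_B=1$. Hence, almost everywhere,

$$a|\nabla w_A|+q(w_A-w_B)^+\le\frac{\psi_\alpha(s)}\rho\chi_X+(a+q)\frac{\min\{s,\rho\}}\rho\chi_Y.\tag{13}$$

*Step 1: the set $Y$.* For $x\in Y$, the numbers $\sigma\in(0,3\rho)$ with $\mathrm d_A(x)<\sigma<\mathrm d_B(x)-S/2$ form an interval of length at least $\frac12\min\{s(x),\rho\}$. By (9) and Lemma 5, for small $\delta$,

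$$\int_Y\frac{\min\{s,\rho\}}\rho\le6\Big(1+\frac{3\rho}R\Big)^n|N_{S/2}|\le CS^{-2}G_k.\tag{14}$$

*Step 2: the overlap of the cubes $U_x$.* We discard the null set of points whose nearest point is not unique. We claim that, for large $\rho$, small $\delta$ and every $p\in\mathbb R^n$,

$$|\{x\in X:p\in U_x\}|\le(1+\varepsilon)(2L)^{n-1}\rho.\tag{15}$$

Let $x_1,x_2$ belong to this set. Denote their nearest points by $y_i$ and the directions of $x_i-y_i$ by $\mathbf n_i$. Then $\Delta=y_1-y_2$ satisfies $|\Delta|\le3L$.

At each $y_i$, the set $A$ has an interior and an exterior tangent ball of radius $\rho/2$. Interior and exterior balls are disjoint, so $|\Delta\pm\frac\rho2(\mathbf n_1+\mathbf n_2)|\ge\rho$. Adding the squares gives the first of the inequalities

$$|\mathbf n_1-\mathbf n_2|\le2|\Delta|/\rho,\qquad|\Delta\cdot\mathbf n_1|\le|\Delta|^2/\rho.$$

The second holds because $y_2$ lies in neither ball at $y_1$.

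For $n=1$, it follows that there is only one such nearest point. For $n=2$, these points lie on a graph with Lipschitz constant $CL/\rho$, over the line orthogonal to one fixed normal. Since $p\in U_x$, their projections lie in an interval of length $2L+CL^2/\rho$. In both cases they form a set of $\mathcal H^{n-1}$-measure at most $(1+CL/\rho)(2L)^{n-1}$.

By (8), the part of each level set of $\mathrm d_A$ that lies in the set in (15) has at most $1+2\rho/R$ times this measure. The levels range over an interval of length $\rho+S$, so the coarea formula gives (15).

Lemma 6, Fubini's theorem and (15) now yield, for open $U\subset\mathbb R^n$,

$$\int_{X\cap U}\frac{\psi_\alpha(s)}\rho\le\frac{1+\varepsilon}{1-\varepsilon}\,m_k\big(U^{+(2\rho+2L)}\big).\tag{16}$$

*Step 3: lower semicontinuity.* Let $w^\delta(x)=w_{A_k/\delta}(x'/\delta)$ in the $k$-th layer, and $w^\delta=0$ above height $H$. By (9), $w^\delta\to\chi_E$ in $L^1(\mathbb R^d_+)$.

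Summing (13) over the layers bounds the measure $a|D'w^\delta|+q(D_dw^\delta)^+$, where $D'$ is the horizontal derivative. Its mass on open sets is lower semicontinuous, since $a,q\ge0$. For open $O\Subset\mathbb R^d_+$, (14) and (16) give

$$\big(a|D'\chi_E|+q(D_d\chi_E)^+\big)(O)\le\frac{1+\varepsilon}{1-\varepsilon}\,m(\bar O)+CS^{-2},$$

with $C$ independent of $S$ and $\varepsilon$. Letting $\varepsilon\to0$ and $S\to\infty$ proves (11), by regularity of the measures.

For (12), use (11) for a countable dense set of pairs, and the lower semicontinuity of the second term on the right of (7). ∎

**Remark 2 (Optimality of the hardening contrast).** Let $\eta=0$. All test functions above vanish on the hardened part, so the lower bound is unchanged if $G_k$ is restricted to such functions.

In the original variables, the function $-\min\{x_d,(k-1)\delta\}e_d$ has no strain in the fresh layer, so it is orthogonal to all of them. Its energy is at most $CK$. Under the mass constraint, the load does work at least $c(\delta+\theta)$ on it for a fixed fraction of the stages. It therefore adds $c(\delta+\theta)^2/(K\delta^4)$ to the lower bound. Hence Theorem 2 fails without the last condition in (1).

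## 5 Recovery sequences

Slicing a flat face without modifying it leads to the density

$$\gamma_0(\xi)=\beta\xi_d^++|\xi'|\,\psi(\xi_d^-/|\xi'|)\quad\text{for }\xi'\ne0,\qquad\gamma_0(e_d)=\beta.$$

We write $\mathcal P_0(P)=\int_{\partial^*P}\gamma_0(\nu)\,d\mathcal H^n$. By (3), a self-supporting set has no face with normal $-e_d$ above the plate.

**Proposition 8.** *Let $d\in\{2,3\}$, and let $P$ be self-supporting. There are $E_\delta\in\Phi_\delta$ with $|E_\delta|=|P|$, $E_\delta\to P$ and $\limsup\mathcal F_\delta(E_\delta)\le\mathcal P_0(P)$.*

*Proof.* Since $W_\delta$ is nonincreasing in $\eta$, we may assume $\eta=0$. Take $A_k=(P_{k\delta})^{+r}$. These designs converge to $P$. Their volume is corrected in the last step.

*Step 1: regular edges.* Fix $\varepsilon>0$. In the relative interiors of the non-horizontal faces of $P$, choose finitely many disjoint compact rectangles with two horizontal sides, or segments if $d=2$. Choose them to cover these faces up to measure $\varepsilon$.

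Suppose that the plane $\{x_d=k\delta\}$ meets a rectangle with normal $\nu$. For small $\delta$, the sets $A$ and $B$ are parallel half-spaces near the intersection. We obtain a straight piece of $\partial A$, called a *regular edge*, with an adjacent strip in $A\setminus B$ of width $s=\nu_d^-/|\nu'|$. The length $b$ of the edge is a constant times $1/\delta$ if $d=3$. We set $b=1$ if $d=2$. For every function $\phi\ge0$,

$$\limsup\ \delta^n\sum_k\sum_{\text{regular edges}}b\,\phi(s)\le\int_{\partial^*P\cap\{\nu'\neq0\}}|\nu'|\,\phi(\nu_d^-/|\nu'|)\,d\mathcal H^n.\tag{17}$$

Let $\mathcal S_k$ be the rest of $\partial A\cup(A\setminus B)$. Choose a maximal $1$-separated subset of $\mathcal S_k$, with $\mathcal N_k$ points. Then

$$\limsup\ \delta^n\sum_k\mathcal N_k\le C\varepsilon,\qquad C=C(P).\tag{18}$$

Indeed, $A\setminus B$ lies within distance $S$ of $\partial B$ by (3). So $\mathcal N_k\le C\delta^{1-n}$ in every layer, and we may ignore the boundedly many layers that meet a vertex of a face or of a rectangle.

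For $d=3$ and any other layer, $\partial A_k$ lies in the translated edges of the polygon $P_{k\delta}$ and in circles of radius $r$ about its vertices. The same holds for $\partial A_{k-1}$. The circles and the ends of the regular edges contribute $o(1)$ to (18), and the uncovered parts of the faces contribute $C\varepsilon$. For $d=2$ only the last contribution occurs.

*Step 2: local estimates.* Let $v$ be smooth and vanish on and below the plate. Such functions suffice to compute $G_k$. Put

$$X^2=\int_{A\times I}Q(v),\qquad Y=\|v(\cdot,0)\|_{L^2(B)}.$$

We estimate (5) in three parts. The integral over $A\cap B$ is at most $C\delta^{-n/2}Y$.

Next consider $\mathcal S_k$. The set $A$ is the union of a fixed number of convex sets $A^j$, the dilated slices of the polytopes. Let $p$ be one of the chosen points, and let $\overline{A^j}$ meet $D(p,1)$. By (3), shrinking a generating ball of $A^j$ by $S$ gives a ball in $B$. Hence the convex set $U=A^j\cap D(p,S+3)$ contains a unit ball that lies in $B$.

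Korn and trace inequalities are uniform on convex domains of bounded diameter that contain a ball of fixed size. Thus

$$\int_U|v(\cdot,0)|+\int_{\partial U\times I}|v|\le C\big(\|\mathcal E(v)\|_{L^2(U\times I)}+\|v(\cdot,0)\|_{L^2(U\cap B)}\big).$$

The sets $U$ have bounded overlap, and their boundaries cover $\mathcal S_k\cap\partial A$. So $\mathcal S_k$ contributes at most $C\mathcal N_k^{1/2}(X+Y)$.

Finally consider a regular edge for $d=3$. With $L$ from (2), use local coordinates in which it is a side of the box $\Pi=(-L,0)\times(0,b)\times I$. For small $\delta$ these boxes are disjoint and lie in $A\times I$. Let $X_\Pi$ and $Y_\Pi$ be the corresponding parts of $X$ and $Y$.

Let $\bar v$ be the average of $(v_1,v_3)$ in $\xi_2$. The edge and its strip contribute $b\,\ell_s(\bar v)$. The average $\bar{\mathcal E}$ of $\mathcal E(v)$ has the in-plane part $\mathcal E(\bar v)$. By isotropy, omitting $\bar{\mathcal E}_{12}$ and $\bar{\mathcal E}_{23}$ does not increase its energy. The remaining entry is $\bar{\mathcal E}_{22}=b^{-1}(v_2|_{\xi_2=b}-v_2|_{\xi_2=0})$. Korn and trace inequalities on the two end blocks of $\Pi$ of unit length give $\|\bar{\mathcal E}_{22}\|_{L^2}\le C_\varepsilon b^{-1}(X_\Pi+Y_\Pi)$. By Jensen's inequality,

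$$\Big(b\int Q(\bar v)\Big)^{1/2}\le X_\Pi+C_\varepsilon b^{-1/2}(X_\Pi+Y_\Pi).$$

Together with (2), this yields for small $\delta$

$$b\,\ell_s(\bar v)\le\big(b(g(s)+2\varepsilon)\big)^{1/2}X_\Pi+C_\varepsilon b^{1/2}Y_\Pi.$$

For $d=2$ this follows directly from (2). Altogether, (5) is at most $\Gamma_kX+C_\varepsilon\delta^{-n/2}Y$, where

$$\Gamma_k=\Big(\sum_{\text{regular edges}}b\,(g(s)+2\varepsilon)\Big)^{1/2}+C\mathcal N_k^{1/2}.$$

*Step 3: the hardened part.* Let $\hat X^2$ be the integral of $Q(v)$ over the hardened part, so that $\mathcal Q_k(v)=X^2+K\hat X^2$. After rescaling, Lemma 10 in the appendix gives $Y\le C\delta^{-1/2}\hat X$. It also bounds the integral of $|v|$ over the hardened part by $C\delta^{-(d+2)/2}\hat X$. Therefore

$$\Lambda_k(v)\le\Gamma_kX+C_\varepsilon(\delta+\theta)\delta^{-(d+2)/2}\hat X,\qquad G_k\le\Gamma_k^2+C_\varepsilon\frac{(\delta+\theta)^2}{K\delta^{d+2}}.$$

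The last term contributes $C_\varepsilon(\delta+\theta)^2/(K\delta^4)\to0$ to $\delta^n\sum_kG_k$. Using (17) and (18), and then letting $\varepsilon\to0$, we get

$$\limsup\ \delta^n\sum_kG_k\le\int_{\partial^*P\cap\{\nu'\neq0\}}|\nu'|\,g(\nu_d^-/|\nu'|)\,d\mathcal H^n.$$

*Step 4: perimeter and volume.* Every design satisfies

$$\operatorname{Per}(E)=\delta\sum_k|D\chi_{A_k}|(\mathbb R^n)+2\sum_{k\ge2}|A_k\setminus A_{k-1}|+|A_1|.\tag{19}$$

By Step 1, the upper limit for our designs is at most $\int_{\partial^*P}(|\nu'|+2\nu_d^-)+|P_0|$. By the divergence theorem, this equals $\int_{\partial^*P}(|\nu'|+|\nu_d|)$. This proves the energy bound.

To correct the volume, remove layers from the top until it is at most $|P|$. This removes volume $o(1)$. Then enlarge the radius in the remaining layers to $r'\ge r$, until the volume equals $|P|$. The volume is continuous in $r'$. For each fixed $r'>0$ its lower limit exceeds $|P|$, so $r'\to0$.

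Steps 1–3 and the perimeter bound apply with $r'$ in place of $r$. By (4) and (19), omitting top layers does not increase $\mathcal F_\delta$. Finally, a union of balls of radius $r'$ is also a union of balls of radius $r$. ∎

**Lemma 9.** *Let $d=3$, and let $E\subset\Omega$ have finite perimeter and volume $\mathfrak m$. There are self-supporting $P_j\to E$ with $|P_j|=\mathfrak m$ and $\limsup\mathcal P_0(P_j)\le\mathcal P_3(E)$.*

*Proof. Step 1: convexification.* Let $\hat\gamma(\xi)$ be the infimum of $\sum\gamma_0(\xi_i)$ over all finite decompositions $\xi=\sum\xi_i$ with $\xi_i'\ne0$. This function is finite, convex and positively homogeneous. It is therefore the supremum of its linear minorants $\xi\mapsto p'\cdot\xi'-q\xi_3$.

Such a minorant satisfies $|p'|+qs\le\psi(s^+)+\beta s^-$ for all real $s$. This implies $-\beta\le q\le\kappa$ and $|p'|\le a(q^+)$. Hence the minorant lies below $\gamma_3$, and $\hat\gamma\le\gamma_3$.

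By Carathéodory's reduction, linearly independent $\xi_i$ suffice in the infimum. If there are fewer than three, we split off small non-vertical vectors, using the continuity of $\gamma_0$. So we may use exactly three independent vectors.

*Step 2: polyhedra.* Shrink $E$ slightly towards the centre of the plate, which lowers its volume. Take the union with its reflection in $\{x_3=0\}$. This union has no perimeter on that plane.

Approximate it in volume and perimeter by polyhedra compactly contained in $\Omega_B\times(-H,H)$, see [17, Chapter 13]. After small rotations they have no horizontal faces. By Reshetnyak's continuity theorem [17, Chapter 20], the values of $\mathcal P_3$ converge as well.

*Step 3: drips.* Consider a face with normal $\nu$, and a nearly optimal decomposition $\nu=\xi_1+\xi_2+\xi_3$ from Step 1. The outer area vectors of the tetrahedron

$$\{x:x\cdot\xi_i\le0\ (i=1,2,3),\ x\cdot\nu\ge-1\}$$

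sum to zero. They are therefore a common multiple of $\xi_1,\xi_2,\xi_3,-\nu$. Gluing a small homothetic copy onto the face replaces the cost $\gamma_0(\nu)$ per unit area of its base by $\sum\gamma_0(\xi_i)$.

By Vitali's covering theorem, finitely many disjoint bases cover the part of the face in $\mathbb R^3_+$ up to arbitrarily small area. The remainder has small cost, since $\gamma_0(\nu)<\infty$. Overlaps of tetrahedra only remove boundary.

We do this on every face and write the result as a finite union of tetrahedra. A small rigid motion gives their vertices distinct nonzero heights. It changes $\mathcal P_0$ only slightly, because no boundary face is horizontal.

*Step 4: columns.* Intersect with $\{x_3\ge0\}$. For each tetrahedron $T$ whose lowest vertex $o$ lies above the plate, add the column $(o'+[-b,b]^2)\times[0,H]$. This costs $O(b)$, and $b$ is arbitrarily small.

The resulting set $P$ satisfies (3). A point of a column, or of a tetrahedron cut by the plate, is the apex of a cone over a fixed horizontal disc below the plate. Above the plate this cone lies in $P$.

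For any other $T$, choose $h>0$ so small that $T\cap\{x_3\le o_3+2h\}$ lies in its column, and that $T$ contains a horizontal disc at height $o_3+h$. For the points of $T$ above $o_3+2h$, use the cone over this disc and then the vertical cylinder beneath it.

We have obtained self-supporting sets $P$ arbitrarily close to $E$, with $|P|<\mathfrak m$, and with $\mathcal P_0(P)$ exceeding $\mathcal P_3(E)$ by arbitrarily little. To restore the volume, choose a point of $\Omega_B$ such that every column about it meets $\Omega\setminus E$ in positive measure. Add a column there and widen it until the volume is $\mathfrak m$. Its width tends to zero as $P\to E$. ∎

*Proof of Theorem 2.* Compactness follows from (4). The lower bound is (12) with $\alpha=0$, since the pairs $(a(q),q)$ with $0\le q\le\kappa$ are admissible.

For sets of finite perimeter, part 3 follows from Lemma 9, Proposition 8 and a diagonal argument. Any other set of volume $\mathfrak m$ is a limit of such sets, and the cost of every approximating sequence diverges by part 2. ∎

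*Proof of Theorem 3.* Part 1 follows from Theorem 2 and the continuity of $F$. In particular, $\mathcal F_\delta(E_\delta)\to\mathcal P_3(E)$ along every subsequence with $E_\delta\to E$.

Let $t>s^*$. Then $\inf_{s\ge t}\psi(s)/s>\kappa$. So there is $\alpha\in[-\beta/2,0)$ with $\psi_\alpha(s)\ge\kappa s$ for $s\ge t$. For $0\le q\le\kappa$ and $s\ge t$ we get

$$a(q)+qs\le(\kappa-q)s^*+qs\le\kappa s\le\psi_\alpha(s).$$

For $s\le t$ we have $\psi_\alpha(s)=\psi(s)$. Hence all these pairs remain admissible, and (12) gives

$$\liminf\big(\mathcal F_\delta(E_\delta)-|\alpha|V_t(E_\delta)\big)\ge\mathcal P_3(E)=\lim\mathcal F_\delta(E_\delta).$$

Thus $V_t(E_\delta)\to0$ along every convergent subsequence. By compactness this proves part 2.

Let $t<s_*$, and let $E_0\Subset\Omega$ be an axis-parallel box of volume $\mathfrak m$. Suppose that the claim in part 3 fails for each of the functionals $F(E)=j\,|E\triangle E_0|$, $j\in\mathbb N$. By part 1, a diagonal sequence then satisfies $E_\delta\to E_0$ and

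$$\limsup\big(\mathcal F_\delta+\tfrac\beta2V_t\big)(E_\delta)\le\mathcal P_3(E_0).$$

For $\alpha=\beta/2$, however, $\kappa'=\min_{s>0}\psi_\alpha(s)/s$ exceeds $\kappa$. The pair $(0,\kappa')$ is admissible in addition to the previous ones. On the bottom face of $E_0$ it raises the integrand in (12) from $\kappa$ to $\kappa'$. This is a contradiction. ∎

## 6 The two-dimensional case

In the plane a thin column has a perimeter of order one, so Step 4 of Lemma 9 is not available. Instead, material can only advance sideways from where it already is.

*Proof of Theorem 4.* For the lower bound, let $\mathcal F_\delta(E_\delta)$ be bounded, $\alpha=0$ and $m^\delta\overset*\rightharpoonup m$. Let $\Theta$ be the density of $m$ with respect to $\mathcal H^1|_{\partial^*E}$. By (7) and Proposition 7, it remains to prove

$$\Theta\ge a(q)|\nu_1|+q\nu_2^-\quad\text{a.e. on }\{\nu_2<0\}\tag{20}$$

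for each rational $q>\kappa$. Note that $a(q)<0$ for these $q$.

*Step 1: no islands.* For small $\delta$, every component $J$ of $A^{+1}$ meets $B$. Otherwise,

$$v=-\chi_J\,(1-\mathrm d_A)^+\min\{1,(1+z)^+\}\,e_2$$

has strain only in the void. Then $\Lambda_k(v)=|A\cap J|\ge|J|/2$ and $\mathcal Q_k(v)\le C\eta|J|$. This gives $\delta G_k\ge c\delta/\eta\to\infty$, which is impossible.

Now let $S\ge4$, and let $J\subset A^{+1}\setminus B$ be any interval with $|J|\ge8S$. The gaps of $A$ in $J$ have length at most $2$, and the components of $A$ have length at least $2R$. So $|N_S\cap J|\ge|J|/4$, and Lemma 5 gives $m_k(J^{+S})\ge cS^2|J|$. We fix $S$ so large that

$$m_k(J^{+S})\ge q|J|\quad\text{for all such }J.\tag{21}$$

*Step 2: blow-up.* Fix a small $\varepsilon>0$. Take $L$ and $\rho\ge8S$ from Lemma 6, applied with $8S$ in place of $S$. Let $\hat E_\delta$ have the layers $A_k^{+3\rho\delta}$. In one dimension $|A^{+3\rho}\setminus A|\le3\rho|D\chi_A|(\mathbb R)$. Hence $\hat E_\delta\to E$ with bounded perimeter, and we may assume $|D\chi_{\hat E_\delta}|\overset*\rightharpoonup\pi$.

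At $\mathcal H^1$-almost every point of $\partial^*E$, the blow-up of $E$ is a half-plane. The blow-ups of $m$ and $\pi$ are multiples of $\mathcal H^1$ on its boundary, with the factor $\Theta$ for $m$. Magnifying along a diagonal sequence, we may assume that these blow-ups are the limits themselves. The estimates above are unaffected, since they are stated in units of the layer thickness. We call the magnified thickness $\delta$ again.

In a closed axis-parallel rectangle inside the open void half-plane, both the area and the perimeter of $\hat E_\delta$ tend to zero. For small $\delta$, the rectangle is therefore crossed by a horizontal and by a vertical segment that miss $\hat E_\delta$.

*Step 3: inclined ceilings.* Up to a reflection, the half-plane is $\{x_1<sx_2\}$ with $s=\nu_2^-/|\nu_1|$. Choose segments $[0,3s]\times\{h_0\}$ and $\{x_*\}\times[-1,3/2]$ that miss $\hat E_\delta$, where $-2\varepsilon<h_0<-\varepsilon$ and $2s<x_*<3s$. Let $k_0$ be the layer containing $h_0$, and set

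$$\delta b_k=\sup\Big(\{0\}\cup\bigcup_{k_0\le j\le k}\big(A_j\cap(0,x_*)\big)\Big),\qquad\sigma_k=b_k-b_{k-1}.$$

We claim that, for the layers above $k_0$ and up to height $1$,

$$m_k\big([-s/\delta,3s/\delta]\big)\ge(1-\varepsilon)\big(a(q)+q\sigma_k\big).$$

This is trivial if $\sigma_k=0$. Otherwise $b_k\in\bar A$, the set $A$ misses $(b_k,b_k+3\rho)$, and $B$ misses $(b_{k-1},b_k+3\rho)$. If $\sigma_k\le8S$, apply Lemma 6 at $x=b_k+\rho$. If $\sigma_k>8S$, Step 1 shows $(b_{k-1},b_k)\subset A^{+1}$, and (21) applies.

At height $1$ we have $\liminf\delta b_k\ge s$, by convergence to the half-plane. Summing over the layers gives

$$(1+2\varepsilon)\,\Theta/|\nu_1|\ge(1-\varepsilon)\big((1+2\varepsilon)a(q)+qs\big).$$

Letting $\varepsilon\to0$ along a sequence proves (20) in this case.

*Step 4: horizontal ceilings.* Now the half-plane is $\{x_2>0\}$. Choose a segment $(0,1)\times\{h_0\}$ that misses $\hat E_\delta$, with $h_0$ and $k_0$ as before. Put $J_{k_0}=(0,1/\delta)$ and $J_k=J_{k-1}\setminus(A_k/\delta)^{+1}$.

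At stage $k$, the set $J_{k-1}$ misses $B$. By Step 1 and induction, $J_k$ is an interval, and $J_{k-1}\setminus J_k$ consists of at most two intervals. Each of them is shorter than $8S$ or satisfies (21). At height $\varepsilon$ we have $\delta|J_k|\to0$. Summing gives $1\le48S\varepsilon+\Theta/q$, and hence $\Theta\ge q$. This completes the lower bound.

*Step 5: upper bound.* Let $E$ be a self-supporting polygon. For $\nu_1\ne0$, the density $\gamma_2$ arises from $\gamma_0$ by replacing $\psi$ with its convex envelope $\psi^{**}$ on $[0,\infty)$. They can differ only on overhanging edges. On such an edge with $\psi^{**}(s)<\psi(s)$, the point $(s,\psi^{**}(s))$ is a convex combination of two points $(s_i,\psi(s_i))$ with $0\le s_1<s<s_2$.

Along a large compact part of the open edge, attach small triangles whose lower side has slope $s_2$ and whose upper side has slope $s_1$. Here slope means horizontal advance per unit height. Then $\mathcal P_0$ of the new polygon is arbitrarily close to $\mathcal P_2(E)$.

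The new polygon is self-supporting. Each point of a triangle is the apex of a downward cone inside it, with slopes in $[s_2,s_2+2]$ and a fixed small depth. For small triangles, the midpoint of the axis of this cone lies in $E$. Follow the axis to that point and then its path from (3), decreasing $\tau$ if necessary. Proposition 8 and a diagonal argument finish the proof. ∎

## 7 Appendix

The following estimate replaces the height-independent Korn inequality for boxes in [5].

**Lemma 10 (Korn's inequality for sliced polyhedra).** *Let $P$ be self-supporting, and let $E_\delta$ have the layers $A_k=(P_{k\delta})^{+r}$. There is $C$ such that for small $\delta$, all $k$ and all smooth $v$ vanishing on $\{x_d\le0\}$,*

$$\int_{A_k}|v(x',k\delta)|^2\,dx'+\int_{E_\delta\cap\Omega_{k\delta}}|v|^2\,dx\le C\int_{E_\delta\cap\Omega_{k\delta}}|\mathcal E(v)|^2\,dx.$$

*Proof.* A bounded domain $G$ is a John domain with constant $c$ if each point is joined to a fixed centre by a curve along which the distance to $\partial G$ is at least $c$ times the length travelled. On such domains,

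$$\min_{\mathsf a^T=-\mathsf a}\|\nabla v-\mathsf a\|_{L^2(G)}\le C\|\mathcal E(v)\|_{L^2(G)},\qquad|v(x)-v_G|\le C\int_G\frac{|\nabla v(y)|}{|x-y|^{d-1}}\,dy.\tag{22}$$

Here $v_G$ is the mean value, and $C$ depends only on $c$ and $d$. See [1, 6] for the first inequality and [12] for the second.

Let $G$ be the interior of the union of the block $\Omega_B\times(-H,0]$ and the sets $A_j\times[(j-1)\delta,j\delta]$, $1\le j\le k$. We show that its John constant, with respect to the centre of the block, is independent of $\delta$ and $k$. Points of the block are joined to the centre by segments.

Let $x$ lie in layer $j$, and write $x'=y+\xi$ with $y\in P_{j\delta}$ and $|\xi|<r$. Let $p$ be the path of $(y,j\delta)$ from (3). Then $G$ contains the tube

$$\big\{(w,h):0\le h<j\delta,\ |w-p(h)|<r-(S+1)\delta+\tau(j\delta-h)\big\}.$$

Choose $\tilde\xi$ with $|\tilde\xi|\le r-(S+1)\delta$ and $|\xi-\tilde\xi|\le(S+1)\delta$, and put $h_1=(j-\frac12)\delta$. The curve has three parts.

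1. Go straight from $x$ to $(p(h_1)+\tilde\xi,h_1)$. This segment has length at most $C\delta$. Its end is the centre of a ball of radius $\delta/2$ in the convex set $D(y,r)\times((j-1)\delta,j\delta)$, whose closure contains $x$.
2. Follow $h\mapsto(p(h)+\tilde\xi,h)$ down to the plate. Because of the tube and the block, the distance to $\partial G$ is at least $\tau(j\delta-h)/(S+3)$.
3. Go straight to the centre of the convex block. This part starts at distance at least $\tau j\delta/(S+3)$ from $\partial G$, after a length of at most $Cj\delta$.

This proves the uniform John property. Since $v=0$ on the block, (22) gives

$$\|\nabla v\|_{L^2(G)}+|v_G|\le C\|\mathcal E(v)\|_{L^2(G)}.$$

By the Cauchy–Schwarz inequality,

$$|v(x)-v_G|^2\le C\int_G|\nabla v(y)|^2\,|x-y|^{3/2-d}\,dy.$$

The kernel has uniformly bounded integrals over the horizontal slices of $G$. Hence the integral of $|v|^2$ over any such slice is at most $C\|\mathcal E(v)\|^2_{L^2(G)}$. Letting the height increase to $k\delta$ bounds the first term in the lemma. Integrating over the height bounds the second. ∎
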